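# DP-SGD in Networks of Any Size: How Many Epochs Private Feature Learning Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature learning analyses of differentially private stochastic gradient descent (DP-SGD) fix an architecture, so they cannot say how long private training must run. We answer this question for all architectures at once. Suppose that the data come from one of $M$ candidate distributions. Every DP-SGD run on $n$ examples with a bounded privacy budget, whatever its width, depth and number of epochs, can be reproduced in total variation from a single pass of $O(\log M)$ steps with batch size $O(n)$ and the same budget. This pass trains a linear model on fixed features and adapts only by choosing which weights to freeze. Its number of steps and its $O(n\log M)$ gradient evaluations are both optimal in the worst case, up to factors polylogarithmic in $n$. Optimality follows from a sharp trade-off on a patch model with $H$ levels of features: learning a group of mass $\gamma$ in $E\le H$ epochs takes $\tilde\Theta(H^2/(\gamma E))$ examples with the best architecture. Consequently, a limit on epochs can cause disparate impact and adversarial fragility that no architecture removes, although longer training removes both with the same data and privacy budget.

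## 1 Introduction

DP-SGD (Abadi et al., 2016) clips each example's gradient, sums over a batch, and adds Gaussian noise. The resulting models have three well-documented weaknesses: *1) poor features*, which can lose to a linear model on handcrafted ones (Tramèr and Boneh, 2021); *2) low accuracy on small groups* (Bagdasaryan et al., 2019); and *3) sensitivity to adversarial perturbations* (Tursynbek et al., 2020).

Xu and Chen (2026) relate all three to a feature-to-noise ratio (FNR) in two-layer convolutional networks, and they propose stage-wise freezing to improve it. Training time plays two opposing roles in their bounds. More steps give rare features time to be learned, but each step spends privacy and leaves noise in the weights. An analysis of one network cannot tell whether this tension belongs to that network or to DP-SGD itself. We therefore ask:

> *What can long private training of a large network learn that a few private steps on fixed features cannot?*

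We make three contributions.

**Every run can be compressed to one short pass.** For a family of $M$ distributions, $O(\log M)$ steps on disjoint batches of size $O(n)$ reproduce any run on $n$ examples (Theorem 3.2). These bounds do not depend on the size of the network or the length of the run. The law of the whole training trajectory is reproduced, so the result covers clean, worst-group and adversarial accuracy together.

**The compression is optimal.** We prove lower bounds on the number of steps and of gradient evaluations that hold for every architecture, with arbitrary data reuse and secret Poisson sampling (Theorem 3.3). They match Theorem 3.2 up to polylogarithmic factors. Unlimited epochs are thus worth a factor of at most $O(\log M)$ in sample size, and sometimes nearly that much.

**Fairness and robustness can require many epochs.** With the dataset and budget fixed, the number of epochs can decide whether the best achievable minority accuracy, or robust accuracy, is $99\%$ or $\frac12+o(1)$ (Section 4).

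### 1.1 Related work

**Length of private training.** One pass attains the optimal private rate for smooth convex losses (Feldman et al., 2020). Menart and Nikolov (2025) prove gradient-complexity lower bounds for private convex optimization, where the learner queries a given loss. Our learner may choose its own loss and features. In the local model, Joseph et al. (2019) remove data reuse at a cost proportional to the amount of privacy composition, and show by pointer chasing that this cost is necessary. Their simulation uses the independence of records given the transcript, which fails for noisy sums.

**Limits of noisy aggregation.** Cheu and Ullman (2021) prove sample lower bounds for pan-private algorithms, which include one-pass DP-SGD. Asi et al. (2026) prove lower bounds for selection from adaptive Gaussian aggregates. Abbe et al. (2021) relate low-precision gradient descent to statistical queries, with polynomial overheads. To our knowledge, earlier work gives neither a one-pass simulation of arbitrary DP-SGD runs with cost linear in $n$, nor a tight trade-off between epochs and samples over all architectures. Appendix A credits the techniques we borrow.

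### 1.2 Notation

We write $\|\cdot\|$ for Euclidean and Hilbert norms, $\mathrm{TV}$ for total variation distance, and $u_+=\max\{u,0\}$. Logarithms are natural unless a base is shown. The symbols $O(\cdot)$, $\Omega(\cdot)$ and $C$ involve constants that depend only on $c_0$ in Condition 3.1. A tilde also hides logarithmic factors.

## 2 Model

**Training algorithm.** Records $z_1,\dots,z_n$ are drawn independently from a distribution $D$ on a finite set $\mathcal Z$. None of our bounds depends on $|\mathcal Z|$.

**Definition 2.1 (Recipe).** A *recipe* with $T$ steps releases

$$V_t=\sum_{i=1}^n b_{t,i}\,g_{t,i}(V_{<t},z_i)+\sigma_t\xi_t,\qquad t=1,\dots,T.$$

The measurable maps $g_{t,i}$ take values in the unit ball of a Euclidean space of any dimension. The sampling bits $b_{t,i}\sim\mathrm{Bernoulli}(q_{t,i})$ and the noise vectors $\xi_t\sim\mathcal N(0,I)$ are independent and secret. The maps and the numbers $q_{t,i},\sigma_t$ may depend on a public random seed that is independent of the data. The output is any function of the *transcript*, which consists of the seed and all releases. We write $P_D$ for the law of the transcript.

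DP-SGD on any network is a recipe: $g_{t,i}$ is the clipped gradient divided by the clipping threshold. The definition also covers momentum, adaptive optimizers, freezing, pruning, per-example augmentation and adversarial training. A shuffle can be placed in the seed.

**Privacy and cost.** The *budget* and the *work* of a recipe are

$$\rho=\max_i\sum_t\frac{q_{t,i}^2}{\sigma_t^2},\qquad W=\sum_{t,i}q_{t,i},$$

with a supremum over seeds. Thus $W$ counts expected per-example gradient evaluations, and $W/n$ counts epochs. If all $q_{t,i}\in\{0,1\}$, the recipe is $\sqrt\rho$-Gaussian differentially private with respect to zeroing one record's contribution (Dong et al., 2022). Under Poisson sampling, $\rho=Tq^2/\sigma^2$ is the quantity fixed by the calibration of Abadi et al. (2016).

**Learner model for the upper bound.** A *one-pass freezing recipe* has a finite dictionary of feature maps $\phi_\omega$ with $\|\phi_\omega(z)\|\le1$, fixed before any data are seen. It runs DP-SGD with disjoint batches on the linear loss $-\sum_\omega\langle w_\omega,\phi_\omega(z)\rangle$. At each step, all blocks $w_\omega$ but one are frozen. The active block is chosen from earlier releases.

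**Data distribution for the lower bound.** Fix $H>16$ and put $a=4/\sqrt H$. There are two groups $j\in\{\mathrm{maj},\mathrm{min}\}$, with probabilities $\gamma_j$. Each has its own secret $\theta\in\{0,1\}^H$, so there are $M=4^H$ distributions. An input $x$ consists of a sign that identifies its group and $H$ patches $x^{(h)}=(x^{(h)}_0,\dots,x^{(h)}_H)\in\{\pm1\}^{H+1}$. The feature at level $h$ is

$$\chi_{\theta,h}(x)=x^{(h)}_0\prod_{l=1}^h\big(x^{(h)}_l\big)^{\theta_l}.$$

> Draw the group and an independent uniform label $y\in\{\pm1\}$. Let $\theta$ be the secret of that group. Draw the patches independently, giving patch $h$ the density $1+ay\chi_{\theta,h}(x)$ relative to the uniform distribution.

We call this the *hierarchical patch model*. Each feature is weak, and each extends the description of the previous one by one bit.

## 3 Training length analysis

### 3.1 Preliminary

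We assume the following for all recipes.

**Condition 3.1.** For a fixed constant $c_0\ge1$:

1. The budget satisfies $\rho\le c_0$.
2. Every noise multiplier satisfies $\sigma_t^{-2}\le c_0$.
3. Every step has expected batch size at least one, so that $T\le W$.

The first two items describe training with a constant privacy budget and non-vanishing noise. None of the items restricts the architecture.

### 3.2 Upper bound analysis

**Theorem 3.2 (One short pass suffices).** Let $\mathcal A$ be a recipe on $n$ examples with budget $\rho$ and transcript laws $P_D$. Let $D_1,\dots,D_M$ be distributions on $\mathcal Z$, let $\pi$ be a positive probability vector on them, and let $\alpha\in(0,1)$. There is $B=O(n/\alpha^2)$ with the following property. For every $K\ge1$, some one-pass freezing recipe with $K$ steps, batch size $B$ and budget $\rho$ outputs a distribution $Q$ such that, for every $\theta$, on data from $D_\theta$,

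$$\mathbb P\big[\mathrm{TV}(P_Q,P_{D_\theta})>\alpha\big]\le \frac{e^{-K/5}}{\pi(\theta)}.$$

Take $\pi$ uniform and $K=\lceil5\log(M/\alpha)\rceil$, and then run $\mathcal A$ on synthetic records from $Q$. This last stage uses no private data. Its output is within $2\alpha$ in total variation of the output of $\mathcal A$ on real data. The number of real examples used is

$$O\big(n\alpha^{-2}\log(M/\alpha)\big).$$

Section 5 gives the algorithm, and Appendix B.4 gives the proof.

### 3.3 Lower bound analysis

**Theorem 3.3 (Steps and work are necessary).** In the hierarchical patch model, draw the secrets independently and uniformly. Consider any recipe with $n$ examples, $T$ steps and work $W$ that outputs a classifier. Its expected accuracy on group $j$ is at most

$$\frac12+O\!\left(\log(nTH)\sqrt{\frac{\min\{T,\;1+\gamma_jW/H\}}{H}}\right).$$

**Theorem 3.4 (A matching recipe).** There is an absolute constant $C_\star$ such that the following holds for every integer $1\le E\le H$. Some recipe with $H$ steps, at most $E$ epochs and budget at most $1$ has expected accuracy at least $0.99$, for all secrets, on every group $j$ with

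$$n\ge C_\star\frac{H^2\log H}{\gamma_jE}.$$

The proofs are in Appendices B.5 and B.6. Together, the theorems show that the sample complexity of group $j$ with $E$ epochs is $\tilde\Theta(H^2/(\gamma_jE))$. For constant $\gamma_j$, the gap between one epoch and $H$ epochs is nearly quadratic.

**Corollary 3.5 (Theorem 3.2 is optimal).** Let $n\ge2C_\star H\log H$ and $H\ge C\log^2n$. There is a family of $M=4^H$ distributions on which a recipe with $n$ examples has expected minority accuracy at least $0.99$, and for which the following holds. Every recipe with at most $n^{10}$ examples and steps that has expected minority accuracy at least $0.6$ on the whole family satisfies

$$T=\Omega\!\left(\frac{\log M}{\log^2n}\right),\qquad W=\Omega\!\left(\frac{n\log M}{\log^3n}\right).$$

*Proof.* Set $\gamma_{\min}=C_\star H\log H/n$ and apply Theorem 3.4 with $E=H$. For the competing recipe, Theorem 3.3 gives $\min\{T,1+\gamma_{\min}W/H\}=\Omega(H/\log^2n)$. The right side is at least $2$ when $C$ is large, and rearranging gives both bounds. ∎

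## 4 Understanding the impact of training length

### 4.1 Disparate impact

**Corollary 4.1.** Let $\gamma_{\min}=1/H$ and $n=\lceil2C_\star H^2\log H\rceil$, and allow budget $1$.

1. One epoch suffices for accuracy $0.99$ on the majority.
2. $H$ epochs suffice for accuracy $0.99$ on both groups.
3. With $o(H/\log^3H)$ epochs, every recipe has minority accuracy at most $\frac12+o(1)$, on average over the secrets.

This follows by substitution in Theorems 3.3 and 3.4. The two groups have features of the same strength and structure. The disparity comes from their sizes, combined with the noise and the limit on epochs. Without noise, one pass could read off the records one at a time and then learn both groups.

### 4.2 Adversarial robustness

The adversarial loss bound of Xu and Chen grows with $T$, which suggests short training as a remedy. This remedy can fail for every architecture.

**Corollary 4.2.** Append the coordinate $\zeta y$ to each input, where $0<\zeta<1$. Its sign has perfect clean accuracy. Theorems 3.3 and 3.4 then hold for accuracy under $\ell_\infty$ perturbations of size $\zeta$.

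*Proof.* The new coordinate is a function of the label, so a recipe for the new records is also a recipe for the old ones. An adversary can set that coordinate to zero at test time, which gives the bound of Theorem 3.3. The classifier of Theorem 3.4 ignores the new coordinate, and it can undo any perturbation of the others by rounding. ∎

Theorem 3.2 also lets us average out training noise. Let $\bar f_D(x)\in[-1,1]$ be the mean prediction of $\mathcal A$ over independent runs on fresh data from $D$. If $\mathrm{TV}(P_Q,P_D)\le\alpha$, then $|\bar f_Q(x)-\bar f_D(x)|\le2\alpha$ for *every* input $x$. The private classifier $\operatorname{sign}\bar f_Q$ is therefore correct throughout any perturbation set on which $y\bar f_D>2\alpha$.

### 4.3 Public pretraining and private fine-tuning

Suppose that public data provide a prior $\pi_{\rm pub}$. Apply Theorem 3.2 to the average of $\pi_{\rm pub}$ and the uniform prior. The failure probability is at most $\delta$ once

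$$K\ge5\min\{\log(1/\pi_{\rm pub}(\theta)),\ \log M\}+5\log(2/\delta).$$

A good prior shortens private training. An arbitrarily shifted prior adds at most four steps to the guarantee obtained without public data.

## 5 Stage-wise freezing with fixed features

We first attach a feature map to each reference distribution.

**Lemma 5.1.** Fix a recipe $\mathcal A$. For every distribution $Q$ on $\mathcal Z$ there is a map $\psi_Q:\mathcal Z\to\mathbb R^{|\mathcal Z|+1}$ such that, for all $D$,

$$\mathrm{TV}(P_D,P_Q)\le C_1n\sqrt\rho\,\|\mathbb E_D\psi_Q-\mathbb E_Q\psi_Q\|,\qquad C_1=O(1).$$

Moreover, $\|\psi_Q(z)\|\le1$, the last coordinate of $\psi_Q(z)$ is $1/\sqrt2$, and $\psi_Q$ is continuous in $Q$.

Set

$$s=\frac{\alpha}{90C_1n\sqrt\rho},\qquad r^2=\min\Big\{\frac{\alpha^2}{576n},\frac s{12}\Big\},\qquad \sigma=\rho^{-1/2},\qquad B=\Big\lceil\frac{1024}{r^2}+\frac{32\sigma}{s}\Big\rceil.$$

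Condition 3.1 gives $B=O(n/\alpha^2)$.

**Definition 5.2 (Feature-to-noise ratio).** Given $Q$, let $f_w=\langle w,\psi_Q\rangle$ and $\nu_D(w)=r^2\mathbb E_Df_w^2+s^2\|w\|^2$. Define

$$\mathcal F_Q(D,D')=\max_{\|w\|=1}\frac{(\mathbb E_{D'}f_w-\mathbb E_Df_w)^2+\nu_{D'}(w)}{\nu_D(w)}.$$

The two terms of $\nu_D$ represent sampling noise and privacy noise. Put $d_Q(i,j)=\max\{\mathcal F_Q(D_i,D_j),\mathcal F_Q(D_j,D_i)\}$. Call $i$ *central* for $(\pi,Q)$ if $\pi\{j:d_Q(i,j)\le3\}>\frac12$.

**Lemma 5.3.** There is a measurable map $\pi\mapsto Q(\pi)$, taking finitely many values, such that $Q=Q(\pi)$ satisfies $\mathcal F_Q(D_i,Q)\le32$ for every $i$ that is central for $(\pi,Q)$.

The dictionary consists of the maps $\phi_Q=(\psi_Q,\psi_Q\otimes\psi_Q)/\sqrt2$ for these finitely many $Q$.

**Algorithm 1.** Start with $\pi_1=\pi$. For $t=1,\dots,K$:

1. Set $Q_t=Q(\pi_t)$ and freeze every block except that of $\phi_{Q_t}$.
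2. On $B$ fresh records, release $V_t=\sum_i\phi_{Q_t}(z_i)+\sigma\xi_t$.
3. Let $p_{t,j}$ be the density of this release under $D_j$. Set $\pi_{t+1}(j)\propto\pi_t(j)\sqrt{p_{t,j}(V_t)}$.

Output a $Q_t$ that satisfies $\mathrm{TV}(P_{Q_t},P_{Q_u})\le2\alpha/3$ for more than half of the indices $u\le K$. If there is none, output $Q_1$.

Each record is used once, so the budget is $\sigma^{-2}=\rho$.

## 6 Conclusions and future work

On a family of $M$ distributions, $O(\log M)$ steps and $O(n\log M)$ gradient evaluations match any DP-SGD run on $n$ examples. In the worst case, no architecture does substantially better.

The results count accesses to private data. The dictionary in Algorithm 1 can be very large, and we give no efficient way to compute it. The hard distribution is constructed, and we make no empirical claim about natural data. Our model assumes per-example clipping and independent Gaussian noise. We leave open whether every run can be shortened to $\tilde O(\log M)$ epochs while keeping $\tilde O(n)$ examples.

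## Appendix A: Overview of challenges and proof sketch

**Challenge 1: Reused records are dependent given the transcript.** Lemma 5.1 is a multi-epoch form of the hybrid bound of Cheu and Ullman (2021), and we use it as a tool. As in pan-private algorithms, we place noise at both ends of the sum. We then compare densities at each fixed transcript.

**Challenge 2: The features depend on the reference.** Lemma 5.1 only helps to test a given $Q$. Multiplicative weights can turn such tests into a learner (Feldman, 2017), but the standard analysis at precision $1/n$ takes order $n^2\log M$ rounds. We need constant progress per round. We obtain it by choosing $Q$ to be central in the geometry that $Q$ itself defines, using Brouwer's theorem. The averaging over a dense core resembles that of Tsfadia et al. (2022). The square-root likelihood update follows Walker and Hjort (2001).

**Challenge 3: Reuse might reveal deep features early.** We approximate the effect of one record by a polynomial of logarithmic degree in the sum of the others. Its coefficients depend only on that record and the transcript, so each transcript can probe only a short list of prefixes of the secret. The truncation is in the spirit of the low-degree method (see Brennan et al., 2021). The progress argument follows the pattern of pointer chasing and of parallel lower bounds (Joseph et al., 2019; Nemirovski, 1994).

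## Appendix B: Proofs

### B.1 Preliminaries

When analyzing a general recipe, we divide $V_t$ by $\sigma_t$ and put $G_{t,i}=g_{t,i}/\sigma_t$. The noise is then standard, and $\|G_{t,i}\|^2\le\sigma_t^{-2}\le c_0$. The *run without $k$* is the run in which record $k$ contributes zero.

**Lemma B.1.** Fix the seed, an index $k$ and a time $t\le T$, and put $q_u=q_{u,k}$. Suppose that $\lambda_u$ is standard Gaussian and independent of the past, and that $G_u$ is determined by the past, with $\|G_u\|\le1/\sigma_u$. Define

$$L^\beta=\prod_{u\le t}\Big(1-q_u+q_u\exp\big(\beta\langle\lambda_u,G_u\rangle-\beta^2\|G_u\|^2/2\big)\Big).\tag{1}$$

For every complex $\beta$ with $|\beta|\le2$, we have $\mathbb EL^\beta=1$ and $\mathbb E|L^\beta|^2\le1+C\rho$.

*Proof.* Given the past, factor $u$ has mean $1$. Its absolute second moment is
$$1+q_u^2\big(e^{|\beta|^2\|G_u\|^2}-1\big)\le\exp\big(O(q_u^2/\sigma_u^2)\big).$$
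Iterating conditional expectations gives $\mathbb E|L^\beta|^2\le e^{O(\rho)}\le1+C\rho$. ∎

### B.2 Proof of Lemma 5.1

Fix the seed. For a possible transcript $v$, let $S_i(v)=(b_{t,i}G_{t,i}(v_{<t},z_i))_{t\le T}$. For fixed $v$, these vectors are independent. Write the full noise vector as $\xi'+\xi''$, where the two parts are independent and have the density $\varphi$ of $\mathcal N(0,I/2)$. Put
$$U_k=\xi'+\sum_{i\le k}S_i(V).$$
By the chain rule over steps and a translation of $\xi'$, the density of $(U_k,V)$ given all records and sampling bits is

$$\varphi\Big(u-\sum_{i\le k}S_i(v)\Big)\,\varphi\Big(v-u-\sum_{i>k}S_i(v)\Big).\tag{2}$$

**Step 1: A bound at each transcript.** Fix $v$. Let $f_k(u)$ and $h_k(u)$ be the expectations of the two factors in (2) when the records have law $Q$. Let $f_k^D(u)$ be the expectation of the first factor when they have law $D$. The transcript densities are $p_Q(v)=\int f_nh_n$ and $p_D(v)=\int f_n^Dh_n$.

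Let $\mu_k$ be the law of $S_k(v)$ when $z_k\sim D$. Define

$$\tilde f_k=f_{k-1}*\mu_k,\qquad \tilde h_{k-1}(u)=\int h_k(u+u')\,\mu_k(du'),\qquad e_k=(f_k-f_k^D)_+.$$

Then $e_0=0$ and $0\le e_k\le f_k$. Since $f_k^D=f_{k-1}^D*\mu_k$, we have $e_k\le(f_k-\tilde f_k)_++e_{k-1}*\mu_k$. Therefore

$$\begin{aligned}\int e_kh_k&\le\int(f_k-\tilde f_k)_+h_k+\int e_{k-1}\tilde h_{k-1}\\&\le\int(f_k-\tilde f_k)_+h_k+\int f_{k-1}(\tilde h_{k-1}-h_{k-1})_++\int e_{k-1}h_{k-1}.\end{aligned}$$

Also $(p_Q(v)-p_D(v))_+\le\int e_nh_n$. Summing over $k$ and integrating over $v$ gives

$$\mathrm{TV}(P_D,P_Q)\le\sum_{k=1}^n\left[\iint(f_k-\tilde f_k)_+h_k+\iint f_{k-1}(\tilde h_{k-1}-h_{k-1})_+\right].\tag{3}$$

**Step 2: Changing one record.** Compare the experiment in which all records have law $Q$ with the one in which record $k$ alone has law $D$. By (2), the two integrals in (3) are the total variation distances between these experiments for $(U_k,V)$ and $(U_{k-1},V)$, respectively.

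The pair $(U_{k-1},V)$ is a function of the view consisting of $V$, $\xi'$, and the records and bits of all indices other than $k$. Since $U_k=V-\xi''-\sum_{i>k}S_i(V)$, the pair $(U_k,V)$ is a function of the same view with $\xi''$ in place of $\xi'$. The two views have the same law.

Given $z_k=z$, the first view has a density $L_k(z)$ relative to the run without $k$. This density is (1) with $t=T$, $\beta=\sqrt2$, $\lambda=\sqrt2\xi''$ and $G_u=G_{u,k}(V_{<u},z)$. Hence each integral in (3) is at most
$$\tfrac12\Big\|\sum_z(D(z)-Q(z))L_k(z)\Big\|_{L^2},$$
with the norm taken in the run without $k$.

**Step 3: The feature map.** Define the positive semidefinite matrix

$$\Sigma_Q(z,z')=\frac1n\sum_k\mathbb E\big[(L_k(z)-1)(L_k(z')-1)\big],$$

where the expectation now includes the seed. By Cauchy–Schwarz,
$$\mathrm{TV}(P_D,P_Q)\le n\sqrt{(D-Q)^\top\Sigma_Q(D-Q)}.$$
Lemma B.1 gives $\Sigma_Q(z,z)\le C\rho$. Conditioning on the other records shows that $\Sigma_Q$ is a polynomial in $Q$. Define $\psi_Q(z)$ by taking column $z$ of $(\Sigma_Q/(2C\rho))^{1/2}$ and appending $1/\sqrt2$. This map has all the stated properties, with $C_1=\sqrt{2C}$. ∎

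### B.3 Proof of Lemma 5.3

For fixed $Q$, the ratio $\mathcal F_Q$ has two properties.

*Convexity.* The set $\{D':\mathcal F_Q(D,D')\le32\}$ is convex, because the numerator in Definition 5.2 is convex in $D'$.

*Approximate transitivity.* If $\mathcal F_Q(D,D')\le4$ and $\mathcal F_Q(D',D'')\le4$, then $\mathcal F_Q(D,D'')\le32$. To see this, fix $w$ and let $\Delta_1,\Delta_2$ be the two successive differences of means. Then

$$(\Delta_1+\Delta_2)^2+\nu_{D''}\le2\Delta_1^2+2(\Delta_2^2+\nu_{D''})\le2\Delta_1^2+8\nu_{D'}\le32\nu_D.$$

Now define

$$\kappa_i(Q)=\Big(4-\min_{J:\,\pi(J)>1/2}\ \max_{j\in J}d_Q(i,j)\Big)_+.$$

These weights are continuous in $Q$, and every central index has positive weight. If all weights vanish at some $Q$, then no index is central and this $Q$ works.

Otherwise, the map $Q\mapsto\sum_i\kappa_i(Q)D_i/\sum_i\kappa_i(Q)$ is continuous on the simplex of distributions on $\mathcal Z$. By Brouwer's theorem it has a fixed point $Q$. Take any $i,i'$ with positive weights at $Q$. Two sets of mass greater than $\frac12$ intersect, so some $j$ has $d_Q(i,j)<4$ and $d_Q(i',j)<4$. Transitivity gives $\mathcal F_Q(D_i,D_{i'})\le32$. Since $Q$ is a convex combination of such $D_{i'}$, convexity gives $\mathcal F_Q(D_i,Q)\le32$.

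The construction depends on $\pi$ only through the collection $\{J:\pi(J)>\frac12\}$. Choose one $Q$ for each of the finitely many collections. ∎

### B.4 Proof of Theorem 3.2

The next two lemmas show that a small ratio is invisible to $\mathcal A$, and that a large ratio is detected in one step.

**Lemma B.2.** If $\mathcal F_Q(D,Q)\le32$, then $\mathrm{TV}(P_D,P_Q)\le\alpha/3$.

*Proof.* Write $\psi=\psi_Q$, $\Delta=\mathbb E_Q\psi-\mathbb E_D\psi$, and $A=r^2\mathbb E_D\psi\psi^\top+s^2I$. Put $w=A^{-1}\Delta$. The hypothesis gives $\langle w,\Delta\rangle^2\le32w^\top Aw$, and hence $w^\top Aw\le32$. With $g=r^2\langle w,\psi\rangle$, we obtain

$$\Delta=\mathbb E_D[g\psi]+s^2w,\qquad\|w\|\le6/s,\qquad\mathbb E_Dg^2\le32r^2,\qquad|g|\le6r^2/s\le\tfrac12.$$

The last coordinate of $\Delta$ is zero, so $|\mathbb E_Dg|\le\sqrt2s^2\|w\|\le9s$.

Let $D'=(1+g-\mathbb E_Dg)D$. This is a probability distribution with $\chi^2(D'\|D)\le32r^2$. Pinsker's inequality for $n$ records gives $\mathrm{TV}(P_D,P_{D'})\le4r\sqrt n\le\alpha/6$. Moreover,

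$$\|\mathbb E_Q\psi-\mathbb E_{D'}\psi\|=\|s^2w+(\mathbb E_Dg)\,\mathbb E_D\psi\|\le15s.$$

Lemma 5.1 now gives $\mathrm{TV}(P_{D'},P_Q)\le\alpha/6$. ∎

**Lemma B.3.** Suppose that $\mathcal F_Q(D,D')>3$. Let $p,p'$ be the densities of $\sum_{i\le B}\phi_Q(z_i)+\sigma\xi$ under $D$ and $D'$. Then $\int\sqrt{pp'}\le\frac14$.

*Proof.* Choose a unit vector $w$ with $\Delta^2+\nu_{D'}>3\nu_D$, where $f=f_w$ and $\Delta=\mathbb E_{D'}f-\mathbb E_Df$. We claim that either $f$ or $f^2$ has a gap $\Gamma\ge s$ between its two means, and variance at most $2\Gamma^2/r^2$ under both laws.

- If $\nu_{D'}\le2\nu_D$, then $\Delta^2>\nu_D\ge\nu_{D'}/2$, so $f$ works.
- Otherwise, $\mathbb E_{D'}f^2>2\mathbb E_Df^2+s^2/r^2$. The gap of $f^2$ then satisfies $\Gamma\ge s^2/r^2\ge s\ge r^2$ and $\Gamma\ge\mathbb E_{D'}f^2/2$. Since $|f|\le1$, both variances of $f^2$ are at most $\mathbb E_{D'}f^2\le2\Gamma\le2\Gamma^2/r^2$.

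Project the release onto $(w,0)$ in the first case and onto $(0,w\otimes w)$ in the second, and multiply by $\sqrt2/B$. This gives an unbiased estimate of the relevant mean, with variance at most

$$\frac{2\Gamma^2}{r^2B}+\frac{2\sigma^2}{B^2}\le\frac{\Gamma^2}{256}.$$

By Chebyshev's inequality, the midpoint test errs with probability at most $1/64$ under either law. Cauchy–Schwarz on its two decision regions gives $\int\sqrt{pp'}\le2\sqrt{1/64}$. ∎

*Proof of Theorem 3.2.* Call step $t$ *settled* if $\theta$ is central for $(\pi_t,Q_t)$. This is determined before the release at step $t$. At a settled step, Lemmas 5.3 and B.2 give $\mathrm{TV}(P_{Q_t},P_{D_\theta})\le\alpha/3$. Define

$$\Phi_t=\sum_j\pi(j)\prod_{u<t}\sqrt{\frac{p_{u,j}(V_u)}{p_{u,\theta}(V_u)}}.$$

Then $\Phi_1=1$, $\Phi_t\ge\pi(\theta)$, and

$$\mathbb E[\Phi_{t+1}\mid V_{<t}]=\Phi_t\sum_j\pi_t(j)\int\sqrt{p_{t,j}\,p_{t,\theta}}.$$

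The last sum is always at most $1$. At an unsettled step, at least half of the mass of $\pi_t$ lies on indices with $d_{Q_t}(\theta,j)>3$. Lemma B.3 then bounds the sum by $\frac12+\frac18=\frac58$.

Let $X_t$ count the unsettled steps among the first $t$. Then $(8/5)^{X_t}\Phi_{t+1}$ is a supermartingale starting at $1$. Markov's inequality gives

$$\mathbb P[X_K\ge K/2]\le\frac{(5/8)^{K/2}}{\pi(\theta)}\le\frac{e^{-K/5}}{\pi(\theta)}.$$

Suppose that more than half of the steps are settled. Then every settled step passes the final test of Algorithm 1. Any step that passes has a transcript law within $2\alpha/3$ of that of some settled step. The output therefore satisfies $\mathrm{TV}(P_Q,P_{D_\theta})\le\alpha$. ∎

### B.5 Proof of Theorem 3.3

Fix the seed and put $N=nTH$. Unlike those of Lemma 5.1, the feature maps in the next lemma depend only on the transcript, and not on the law of the other records.

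**Lemma B.4.** There are $\tau=\exp(-O(\log^2N))$ and Hilbert-valued maps $\Psi_{k,t}(v_{<t},z)$ of norm at most $1$ with the following property. Let $D,D'$ be any distributions, and let $\mathcal H$ be a measurable set of histories $v_{<t}$ on which

$$\|\mathbb E_D\Psi_{k,t}(v_{<t},\cdot)-\mathbb E_{D'}\Psi_{k,t}(v_{<t},\cdot)\|\le\tau.$$

Fix any values of the records other than $k$. Then the laws of $V_{\le t}$ under $z_k\sim D$ and $z_k\sim D'$, restricted to $\{V_{<t}\in\mathcal H\}$, are at $L^1$ distance $O(N^{-2})$.

*Proof.* Condition also on the other records' sampling bits, and work in the run without $k$. Write $V_u=S_u+\lambda_u$, where $S_u$ is the contribution of the other records and $\lambda_u$ is the noise. Put $S=(S_u)_{u<t}$, so that $\|S\|\le n\sqrt{c_0T}$.

Write $G_u=G_{u,k}(V_{<u},z)$. Inserting record $z$ has likelihood ratio $L(z)\,\Xi(z,\lambda_t)$. Here $L$ is the product (1) over $u<t$ at $\beta=1$, and $\Xi$ is the factor at step $t$. Given the past, $\Xi$ is nonnegative, has mean $1$, and has $L^2$ norm $O(1)$.

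**Truncation.** Expand $L^\beta=\sum_m\beta^mL_m$. Parseval's identity on $|\beta|=2$ and Lemma B.1 give $\sum_m4^m\mathbb EL_m^2=O(1)$. With $R=\lceil2\log_2N\rceil$, the sum $L_{\le R}=\sum_{m\le R}L_m$ therefore satisfies $\|L-L_{\le R}\|_{L^2}=O(N^{-2})$.

Let $\iota(v_{<t},z)$ be the indicator that $|\langle v_u,G_u\rangle|\le2c_0N$ for all $u<t$. Since $|\langle S_u,G_u\rangle|\le c_0n$, Gaussian tails give $\mathbb P[\iota=0]\le2Te^{-N^2/2}$. By Cauchy–Schwarz, for every $z$,

$$\mathbb E\big[|L-\iota L_{\le R}|\,\Xi\big]=O(N^{-2}).\tag{4}$$

**Factorization.** Let $G_b=(b_uG_u)_{u<t}$, with independent $b_u\sim\mathrm{Bernoulli}(q_{u,k})$. Then

$$L^\beta=\mathbb E_b\exp\big(\beta\langle V_{<t},G_b\rangle-\beta\langle S,G_b\rangle-\beta^2\|G_b\|^2/2\big).$$

Collecting powers of $\beta$ gives $L_{\le R}=\sum_{j\le R}\langle A_j(V_{<t},z),S^{\otimes j}\rangle$, where

$$A_j(v_{<t},z)=\sum_{i+2l\le R-j}\mathbb E_b\left[\frac{\langle v_{<t},G_b\rangle^i}{i!}\,\frac{(-\|G_b\|^2/2)^l}{l!}\,\frac{(-G_b)^{\otimes j}}{j!}\right].$$

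Both $\|\iota\bigoplus_jA_j\|$ and $\|\bigoplus_jS^{\otimes j}\|$ are at most $N^{O(R)}$. Regard $\Xi(z,\cdot)$ as an element of $L^2$ of the standard Gaussian measure, and set

$$\Psi_{k,t}=N^{-CR}\,\iota\,\Big(\bigoplus_{j\le R}A_j\Big)\otimes\Xi(z,\cdot).$$

This depends only on $(v_{<t},z)$, and it has norm at most $1$ when $C$ is large.

Condition on a past with $V_{<t}\in\mathcal H$. By Cauchy–Schwarz, the $L^2(\lambda_t)$ norm of $(\mathbb E_D-\mathbb E_{D'})[\iota L_{\le R}\Xi]$ is at most $N^{O(R)}\tau$. Choose $\tau$ to make this at most $N^{-2}$. The $L^1$ distance in the lemma equals $\mathbb E\big[\mathbf 1_{\mathcal H}\,|(\mathbb E_D-\mathbb E_{D'})[L\Xi]|\big]$, so (4) completes the proof. ∎

*Proof of Theorem 3.3.* Fix the other group's secret. Let $\theta$ be the secret of group $j$, and put $\gamma=\gamma_j$. Let $D_{\theta,h}$ be the data distribution in which the patches of group $j$ beyond level $h$ are made uniform. It depends on $\theta$ only through $\theta_{\le h}$, and the true distribution is $D_{\theta,H}$.

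Within group $j$, its density relative to uniform patches and labels is $\Lambda_{\theta,h}=\prod_{l\le h}(1+ay\chi_{\theta,l})$. Let $m$ be the length of the common prefix of $\theta$ and $\theta'$. Orthogonality of parities gives

$$\langle\Lambda_{\theta,h},\Lambda_{\theta',h'}\rangle=(1+a^2)^{\min\{h,h',m\}}.\tag{5}$$

By convexity,

$$(1+a^2)^l-1\le e^{16}l/H\qquad(0\le l\le H).\tag{6}$$

**Step 1: Each history probes few prefixes.** Given $v_{<t}$, let $\mathcal C_t(h)$ be the set of prefixes $\theta_{\le h}$ of all secrets $\theta$ such that

$$\|\mathbb E_{D_{\theta,H}}\Psi_{k,t}-\mathbb E_{D_{\theta,h}}\Psi_{k,t}\|>\tau\quad\text{for some }k.$$

By (5), the functions $\Lambda_{\theta,H}-\Lambda_{\theta,h}$ are orthogonal for secrets with different prefixes of length $h$, and their squared norms are at most $e^{16}$. For each $k$, choose one witnessing secret per prefix and apply Bessel's inequality to $\Psi_{k,t}$. Summing over $k$ gives

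$$|\mathcal C_t(h)|\le e^{16}n/\tau^2.$$

Choose an integer $\ell=O(\log^2N)$ such that $2(e^{16}n/\tau^2)^{1/2}\,2^{-\ell/4}\le N^{-2}$.

**Step 2: Phases.** Put $B_0=e^{-16}(\log2)H/(2\gamma)$ and $t_0=0$. Let $t_i$ be the first step at which the work accumulated after $t_{i-1}$ exceeds $B_0$, or $T$ if there is no such step. Stop when $t_J=T$. Then

$$J\le\min\{T,\,1+W/B_0\}.\tag{7}$$

The steps strictly between $t_{i-1}$ and $t_i$ have total work at most $B_0$. We may assume that $J\ell\le H$, since the theorem is trivial otherwise.

Let $\mathcal B_0$ be empty, and let $\mathcal B_i$ be the event that $\theta_{\le i\ell}\in\mathcal C_{t_i}(i\ell)$. This event depends only on $\theta_{\le i\ell}$ and $V_{<t_i}$.

**Step 3: Each phase makes limited progress.** We show that

$$\mathbb P[\mathcal B_i\setminus\mathcal B_{i-1}]=O(n/N^2).\tag{8}$$

Put $h=(i-1)\ell$. Let $I$ be the set of indices sampled strictly between $t_{i-1}$ and $t_i$. Let $\mathbb P'$ be the experiment in which the records in $I$ have law $D_{\theta,H}$ and all others have law $D_{\theta,h}$.

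Condition on $\theta$ and on the sampling bits of those intermediate steps. These bits are independent of the records and of the earlier releases. Switch the records outside $I$ one at a time. For each switch, apply Lemma B.4 at time $t_{i-1}$, with $\mathcal H$ the set of histories on which $\mathcal B_{i-1}$ fails. The joint law of $(z_I,V_{\le t_{i-1}})$, restricted to $\mathcal H$, changes by $O(n/N^2)$ in total. For $i=1$ it does not change at all.

The history $V_{<t_i}$ is a function of this pair, the conditioned bits and fresh noise. Hence

$$\mathbb P[\mathcal B_i\setminus\mathcal B_{i-1}]\le\mathbb P'[\mathcal B_i]+O(n/N^2).$$

Next let $\mathbb P''$ be the experiment in which all records have law $D_{\theta,h}$. In it, the bits $\theta_{h+1},\dots,\theta_{h+\ell}$ are uniform and independent of $(\theta_{\le h},V)$. Step 1 gives $\mathbb P''[\mathcal B_i]\le2^{-\ell}e^{16}n/\tau^2$.

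After integrating out $\theta_{>h+\ell}$, the density of $\mathbb P'$ relative to $\mathbb P''$ is

$$Z=\mathbb E_{\theta_{>h+\ell}}\prod_{k\in I}\frac{D_{\theta,H}(z_k)}{D_{\theta,h}(z_k)}.$$

Let $m$ be the common prefix length of two independent extensions of $\theta_{\le h+\ell}$. Then $m\ge h+\ell$, and $m\ge h+\ell+u$ has probability at most $2^{-u}$. Independence of the sampling bits gives $\mathbb E(1+c)^{|I|}\le e^{cB_0}$ for $c\ge0$. The calculation behind (5), followed by (6), yields

$$\mathbb E''Z^2=\mathbb E\Big(1+\gamma\big((1+a^2)^{m-h}-1\big)\Big)^{|I|}\le\mathbb E\,2^{(m-h)/2}\le2^{\ell/2}\sum_{u\ge0}2^{-u/2}\le4\cdot2^{\ell/2}.$$

By Cauchy–Schwarz and the choice of $\ell$, we get $\mathbb P'[\mathcal B_i]\le N^{-2}$. This proves (8).

**Step 4: Accuracy.** Summing (8) gives $\mathbb P[\mathcal B_J]=O(nT/N^2)=O(1/H)$. Now switch all records to $D_{\theta,J\ell}$, applying Lemma B.4 at time $T$ on the complement of $\mathcal B_J$. The joint law of $(\theta,V)$ changes by $O(1/H)$ in total variation.

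In the new experiment, the classifier $f$ is independent of $\theta_{>J\ell}$ given $\theta_{\le J\ell}$. Let $\bar\Lambda=\mathbb E[\Lambda_{\theta,H}\mid\theta_{\le J\ell}]$. Since $yf(x)$ has mean zero under uniform patches and labels, the conditional accuracy on group $j$ is

$$\tfrac12+\tfrac12\langle\bar\Lambda-1,\,yf\rangle\le\tfrac12+\tfrac12\|\bar\Lambda-1\|.$$

Two independent extensions of $\theta_{\le J\ell}$ have expected common prefix length at most $J\ell+1$. By (5) and (6), $\|\bar\Lambda-1\|^2\le e^{16}(J\ell+1)/H$. Substituting (7) and $\ell=O(\log^2N)$ proves the theorem. ∎

### B.6 Proof of Theorem 3.4

Split the data into $m=\lceil H/E\rceil$ disjoint batches of size $B=\lfloor n/m\rfloor$. Cycle through them for $H$ steps with noise multiplier $\sqrt E$. Each record is used at most $E$ times, so the budget is at most $1$. For a group that meets the hypothesis, $B\gamma_j\ge(C_\star/4)H\log H$.

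The gradient has one coordinate per group. Let $\hat\theta_{<h}$ be the current estimate of the prefix of group $j$. At step $h$, a record of that group contributes

$$y\,x^{(h)}_0\prod_{l<h}\big(x^{(h)}_l\big)^{\hat\theta_l}$$

to coordinate $j$, and zero to the other coordinate. Set $\hat\theta_h=0$ if released coordinate $j$ exceeds $B\gamma_ja/2$, and set $\hat\theta_h=1$ otherwise.

Consider the $H$ fixed statistics obtained by using the true prefixes. Each summand lies in $[-1,1]$ and has second moment $\gamma_j$. Its mean is $\gamma_ja$ if $\theta_h=0$, and zero otherwise. A first error occurs with a correct prefix. It therefore requires one of these $H$ sums, or one of the $H$ noise terms, to deviate from its mean by at least $B\gamma_ja/4$. By Bernstein's inequality, Gaussian tails and a union bound, this has probability at most

$$2H\exp\big(-\Omega(B\gamma_ja^2)\big)+2H\exp\Big(-\frac{(B\gamma_ja)^2}{32E}\Big).$$

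Since $a^2=16/H$ and $E\le H$, this is at most $0.005$ when $C_\star$ is large.

On group $j$, predict $\operatorname{sign}\sum_h\chi_{\hat\theta,h}(x)$. If $\hat\theta=\theta$, the variables $y\chi_{\theta,h}(x)$ are independent signs with mean $a$. Hoeffding's inequality bounds the test error by $e^{-a^2H/2}=e^{-8}$. The expected accuracy is therefore at least $0.99$. ∎
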